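\documentclass{amsart}
\usepackage{amssymb}
\usepackage[margin=2.4cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\begin{document}

\title{Generalized Fej\'er monotone sequences and their last iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pischke's rates of metastability for generalized Fej\'er monotone sequences locate long intervals on which a sequence consists of approximate solutions. We ask whether one can bound a point after which \emph{every} term is an approximate solution, although the convergence itself has no computable rate. We show that this is possible whenever the moduli involved are invariant under shifts of the index.

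We then determine the order of such a rate for the Mann-type proximal point algorithm in Banach spaces, with step sizes bounded above and below. In a $d$-dimensional space whose moduli of convexity and smoothness are of power type, the residual of the $n$-th iterate is $O(n^{-\gamma})$, uniformly over all maximally monotone operators. For power type $2$, the worst-case exponent is $\gamma=2^{-\Theta(d)}$. The exponent is exponentially small already for skew linear operators and for norms arbitrarily $C^2$-close to the Euclidean one, where it equals $1/2$.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the asymptotic regularity of sequences that are Fej\'er monotone with respect to a general distance function. Extending work of Kohlenbach, Leu\c{s}tean and Nicolae \cite{KLN2018}, Pischke \cite{Pis2023} constructed rates of metastability for such sequences in totally bounded spaces. They bound an $N$ such that
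\[
\forall i,j\in[N;N+g(N)]\left(d(x_i,x_j)\leq\frac{1}{k+1}\text{ and }x_i\in AF_k\right),
\]
where $AF_k$ is a set of approximate solutions. Related results for continuous time and for stochastic processes are given in \cite{FP2026,NPP2026}. The first conjunct admits no computable rate of convergence in general \cite{Neu2015}, which is why full rates are derived in \cite{KLAN2019,Pis2023} from an additional modulus of regularity. That obstruction says nothing about the second conjunct. So we ask: \emph{can one bound an $N$ such that $x_n\in AF_k$ for all $n\geq N$, without any regularity assumption, and how large must the bound be?}

\medskip

For iterations of a nonexpansive map the question does not arise, since the residuals $\norm{x_n-x_{n+1}}$ decrease. For the proximal point algorithm in Hilbert space this yields the rate $O(n^{-1/2})$ \cite{BL1978}, which is sharp already in the plane \cite{GY2020}. The second case study of \cite{Pis2023}, the algorithm of Kamimura, Kohsaka and Takahashi \cite{KKT2004} in Banach spaces, is different. Its resolvents need not be nonexpansive, and Fej\'er monotonicity only tells us that \emph{some} early iterate has a small residual. We prove the following.

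\begin{enumerate}
\item If the moduli of \cite{Pis2023} are invariant under shifts of the index, they yield a full rate for $x_n\in AF_k$ (Theorem \ref{thm:abstract}). It arises from a recursion whose depth is given by the modulus of total boundedness.
\item For the algorithm of \cite{KKT2004} in dimension $d$, with step sizes bounded above and below, a recursion of depth $d+1$ suffices (Theorem \ref{thm:rate}). If the space and its dual are uniformly convex of power type $q$, as is the case for $\ell_p^d$, the residual is $O(n^{-\gamma})$ with $1/\gamma=3(d+2)^2q^{d+2}$ (Corollary \ref{cor:poly}).
\item The exponential dependence on $d$ is necessary (Theorem \ref{thm:lower}). For $q=2$ and $d\geq5$, the worst-case exponent $\gamma_d$ satisfies
\[
\frac{2^{-d}}{12(d+2)^2}\leq\gamma_d\leq\frac12\left(\frac23\right)^{\lfloor(d-3)/2\rfloor}.
\]
\end{enumerate}
For $q=2$ the best of the first $n$ residuals is $O(n^{-1/2})$ in every dimension. Thus the best and the last iterate behave very differently, starting in dimension five at the latest.

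\medskip

For Bregman-type methods and monotone operators, the literature offers rates for averaged iterates \cite{Nem2004} and local last-iterate rates under regularity assumptions \cite{AIMM2024}. We know of no earlier uniform last-iterate rate for general monotone operators and non-Euclidean norms. For optimistic multiplicative weights, whose entropic kernel has an unbounded gradient, no uniform last-iterate rate exists even for $2\times2$ games \cite{CFG2024}. A polynomial \emph{best}-iterate rate for that method, with an exponent depending on the dimension, was recently obtained in \cite{OMWU2026}. That proof, like ours, uses a pigeonhole argument over polynomially separated scales.

Three further ideas are borrowed. The proof of (1) is the argument of \cite{KLN2018,Pis2023} run backwards in time. The volume estimate in the proof of (2) is an $\ell_1$-analogue of the determinant potentials of online learning (see e.g.\ \cite{RVR2013}). The example in (3) passes energy from slow to fast rotations through resonances, a familiar mechanism in Hamiltonian dynamics (compare \cite{CKSTT2010}). No logical tools are needed.

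\section{Preliminaries: moduli for generalized Fej\'er monotone sequences}

We recall the notions of \cite{Pis2023} for a single distance and without error terms. Let $X$ be a set, $\phi:X\times X\to\RR_+$ and $F=\bigcap_kAF_k$, where $X\supseteq AF_0\supseteq AF_1\supseteq\cdots$. Let $G,H:\RR_+\to\RR_+$ have moduli $\alpha_G,\beta_H:\NN\to\NN$, that is
\[
a\leq\frac1{\alpha_G(k)+1}\to G(a)\leq\frac1{k+1}\quad\text{and}\quad H(a)\leq\frac1{\beta_H(k)+1}\to a\leq\frac1{k+1}.
\]

\begin{definition}[\cite{Pis2023}, extending \cite{KLN2018}]\leavevmode
\begin{enumerate}
\item $\Gamma$ is a \emph{modulus of total $\phi$-boundedness} if for all $k$ and $p_0,\dots,p_{\Gamma(k)}\in X$, there are $i<j$ with $\phi(p_j,p_i)\leq1/(k+1)$.
\item $\delta_F,\omega_F$ are \emph{moduli of uniform $\phi$-closedness} if $p\in AF_{\delta_F(k)}$ and $\phi(p,x)\leq1/(\omega_F(k)+1)$ imply $x\in AF_k$.
\item $\chi$ is a \emph{modulus of uniform $\phi$-$(G,H)$-Fej\'er monotonicity} for $(x_n)$ if
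\[
\forall n,m,r\in\NN\ \forall p\in AF_{\chi(n,m,r)}\ \forall l\leq m\left(H(\phi(p,x_{n+l}))<G(\phi(p,x_n))+\frac1{r+1}\right).
\]
\end{enumerate}
\end{definition}

\section{Rates of asymptotic regularity for generalized Fej\'er monotone sequences}

The moduli of an iteration typically do not depend on its starting time if its parameters stay in a compact range. We isolate this property.

\begin{definition}
A modulus $\chi$ as above is \emph{stationary} if it does not depend on $n$, and we then write $\chi(m,r)$. A function $\Phi:\NN\to\NN$ is a \emph{gap bound} for $(x_n)$ if for all $k,n$ there is an $i\in[n;n+\Phi(k)]$ with $x_i\in AF_k$.
\end{definition}

\begin{theorem}\label{thm:abstract}
Let $\Gamma,\delta_F,\omega_F$ be as above, and let $(x_n)$ have a stationary modulus $\chi$ and a gap bound $\Phi$. Given $k$, put $r=2\beta_H(\omega_F(k))+1$, $P=\Gamma(\alpha_G(r))$ and
\[
L_0=0,\qquad k_i=\max\{\delta_F(k),\chi(L_i,r)\},\qquad L_{i+1}=L_i+\Phi(k_i).
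\]
Then $x_N\in AF_k$ for all $N\geq L_{P+1}$.
\end{theorem}
\begin{proof}
For $i\leq P$, choose $n_i\in[N-L_{i+1};N-L_i]$ with $x_{n_i}\in AF_{k_i}$. There are $i<j\leq P$ with $G(\phi(x_{n_j},x_{n_i}))\leq1/(r+1)$. Since $N-n_i\leq L_{i+1}\leq L_j$ and $x_{n_j}\in AF_{\chi(L_j,r)}$, we get $H(\phi(x_{n_j},x_N))<2/(r+1)$. Hence $\phi(x_{n_j},x_N)\leq1/(\omega_F(k)+1)$. As $x_{n_j}\in AF_{\delta_F(k)}$, the claim follows.
\end{proof}

\section{Applications to the Mann-type proximal point algorithm in Banach spaces}

Let $X$ be a smooth and strictly convex real normed space of dimension $d$, with closed unit ball $B$ and duality map $J$. We use the Bregman distance
\[
\phi(x,y)=\tfrac12\norm{x}^2-\langle x,Jy\rangle+\tfrac12\norm{y}^2,
\]
which is half of the one in \cite{Alb1996,KKT2004,Pis2023}. It satisfies
\[
\tfrac12(\norm x-\norm y)^2\leq\phi(x,y)\leq\tfrac12(\norm x+\norm y)^2\quad\text{and}\quad\phi(x,y)+\phi(y,x)=\langle x-y,Jx-Jy\rangle.
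\]
By compactness, there is a nondecreasing $\sigma:(0,1]\to(0,1]$ with $\sigma(t)\leq t$ and
\[
\forall x,y\in B\left(\phi(x,y)\leq\sigma(t)\to\norm{x-y}\leq t\text{ and }\norm{Jx-Jy}\leq t\right).
\]
We say that $X$ is \emph{of power type $q\geq2$ with constant $c\in(0,1]$} if
\[
\phi(x,y)\geq c\max\{\norm{x-y},\norm{Jx-Jy}\}^q\quad\text{for all }x,y\in B,
\]
so that $\sigma(t)=ct^q$ is admissible. By Alber's inequalities \cite{Alb1996}, this holds if the moduli of convexity of $X$ and $X^*$ are of power type $q$. For $\ell_p^d$, one may take $q=\max\{p,p/(p-1)\}$ and $c$ independent of $d$.

Let $T\subseteq X\times X^*$ be maximally monotone with a zero $z$ and resolvents $J_r=(J+rT)^{-1}J$. For $\alpha_n\in[0,1)$ and $r_n>0$, the algorithm of \cite{KKT2004} reads
\begin{equation}\label{eq:kkt}
y_n=J_{r_n}x_n,\qquad Jx_{n+1}=\alpha_nJx_n+(1-\alpha_n)Jy_n.
\end{equation}
We assume throughout that
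\begin{equation}\label{eq:normal}
\norm{x_0},\norm z\leq\tfrac13,\qquad r_n\leq1,\qquad\lambda_n:=(1-\alpha_n)r_n\geq\lambda>0.
\end{equation}
After rescaling the variables and $T$, this covers all starting points and all parameters with $\sup\alpha_n<1$ and $0<\inf r_n\leq\sup r_n<\infty$.

\subsection{The basic inequalities}

Put $v_n=(Jx_n-Jy_n)/r_n\in Ty_n$ and
\[
g_n(p)=\langle p-y_n,v_n\rangle,\qquad e_n=\phi(y_n,x_n)-\phi(y_n,x_{n+1}).
\]

\begin{lemma}\label{lem:basic}
For all $m,n\in\NN$ and $p\in X$:
\begin{gather}
g_n(y_m)+g_m(y_n)\leq0,\qquad g_n(z)\leq0,\label{eq:mono}\\
\lambda_ng_n(p)=\phi(p,x_{n+1})-\phi(p,x_n)+e_n,\label{eq:tele}\\
e_n\geq\lambda_n\phi(y_n,x_n),\qquad\textstyle\sum_ne_n\leq1,\qquad x_n,y_n\in B.\label{eq:sum}
\end{gather}
\end{lemma}
\begin{proof}
The monotonicity of $T$ gives \eqref{eq:mono}. Both sides of \eqref{eq:tele} are affine in $p$, have the linear part $Jx_n-Jx_{n+1}=\lambda_nv_n$ and vanish at $y_n$. As $\phi(y_n,J^{-1}(\cdot))$ is convex, $e_n\geq(1-\alpha_n)\phi(y_n,x_n)\geq\lambda_n\phi(y_n,x_n)$. Taking $p=z$ in \eqref{eq:tele}, we see that $\sum_ne_n$ and all $\phi(z,x_n)$ are at most $\phi(z,x_0)\leq2/9$. The same computation with $\alpha_n$ replaced by $0$ gives $\phi(z,y_n)\leq\phi(z,x_n)$. Hence $\norm{x_n},\norm{y_n}\leq\norm z+2/3\leq1$.
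\end{proof}

\begin{remark}
Theorem \ref{thm:abstract} applies on $B$, with $G=H=\mathrm{id}$. Let $AF_k$ consist of those $p\in B$ for which some $y\in B$ and $v\in Ty$ satisfy $\norm{p-y},\norm v\leq1/(k+1)$. Moduli of uniform $\phi$-closedness then come from $\sigma$, and a gap bound comes from \eqref{eq:sum}. Moreover $\lambda_ng_n(p)\leq4/(k+1)$ for $p\in AF_k$, so \eqref{eq:tele} gives a stationary $\chi$. However, the depth $P$ grows at least like $k^d$, and the resulting rate is far from polynomial.
\end{remark}

\subsection{Large steps and fluctuations}

The next lemma says that a large step cannot be preceded by a long period with few fluctuations. We call $\sum_{n\in I}\lambda_n$ the \emph{weight} of a set $I$ of indices.

\begin{lemma}\label{lem:key}
Let $0<\varepsilon\leq1$ and $e_N\geq\varepsilon$. Let $N=a_0>a_1>\dots>a_K\geq0$ and $I_k=[a_k;a_{k-1}-1]$. Call $n\in I_k$ \emph{exceptional} if
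\[
\phi(y_n,x_{a_k})+\phi(y_n,x_{a_{k-1}})>\varepsilon/2,
\]
and let $b$ be the weight of the set of all exceptional indices. Then
\[
\sum_{n=a_K}^{N-1}\lambda_n\leq\frac4\varepsilon(1+4b)\left(1+\frac{12(K+1)}\varepsilon\right)^{3(d+1)}.
\]
\end{lemma}
\begin{proof}
Put $I_0=\{N\}$. Let $t_k$ be the weight of $I_k$, and for $k\geq1$ let $b_k$ be that of its exceptional indices. Equip $X\times\RR$ with the norm $\max\{\norm p,|t|\}$. We identify an affine function $A$ on $X$ with the linear functional on $X\times\RR$ that takes the value $A(p)$ at $(p,1)$. Its norm is $\sup_B|A|$. Define
\[
A_k=\sum_{n\in I_k}\lambda_ng_n,\qquad Y_k=\sum_{n\in I_k}\lambda_n(y_n,1).
\]
Then $\norm{Y_k}=t_k$. As $0\leq\phi\leq2$ on $B\times B$, \eqref{eq:tele} and \eqref{eq:sum} give $\norm{A_k}\leq3$. By \eqref{eq:mono},
\begin{equation}\label{eq:anti}
A_k(Y_l)+A_l(Y_k)\leq0\quad\text{for all }k,l.
\end{equation}
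For $k\geq1$, summing \eqref{eq:tele} over $[a_{k-1};N]$ and over $I_k$, respectively, yields
\begin{equation}\label{eq:rows}
\sum_{l<k}A_l(Y_k)\geq\varepsilon t_k-\sum_{n\in I_k}\lambda_n\phi(y_n,x_{a_{k-1}}),\qquad0\geq A_k(Y_k)\geq-\sum_{n\in I_k}\lambda_n\phi(y_n,x_{a_k}).
\end{equation}
The two sums over $I_k$ add up to at most $\varepsilon t_k/2+4b_k$. Now put
\[
W_k(Y)=\frac\varepsilon4\norm Y+\sum_{l\leq k}|A_l(Y)|,\qquad\Omega_k=\sum_{l\leq k}W_k(Y_l),\qquad\tau_k=\max_{Y\neq0}\frac{|A_k(Y)|}{W_{k-1}(Y)}\quad(k\geq1).
\]
By the definition of $\tau_k$, we have $\sum_{l<k}|A_k(Y_l)|\leq\tau_k\Omega_{k-1}$. By \eqref{eq:anti}, the positive parts $A_l(Y_k)^+$ with $l<k$ also sum to at most $\tau_k\Omega_{k-1}$. Using $|a|=2a^+-a$ and \eqref{eq:rows}, we get
\[
W_k(Y_k)\leq\frac\varepsilon4t_k+2\tau_k\Omega_{k-1}-\varepsilon t_k+\frac\varepsilon2t_k+4b_k.
\]
Since $\Omega_k=\Omega_{k-1}+\sum_{l<k}|A_k(Y_l)|+W_k(Y_k)$, it follows that
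\[
\Omega_k+\frac\varepsilon4t_k\leq(1+3\tau_k)\Omega_{k-1}+4b_k.
\]
Further, $\Omega_0\leq1$ because $g_N(y_N)=0$. By induction,
\begin{equation}\label{eq:prod}
\frac\varepsilon4\sum_{k=1}^Kt_k\leq(1+4b)\prod_{k=1}^K(1+3\tau_k)\leq(1+4b)\prod_{k=1}^K(1+\tau_k)^3.
\end{equation}

It remains to bound the product. With $B^*$ the unit ball of $(X\times\RR)^*$, the norm $W_k$ is the support function of the symmetric convex body
\[
Z_k=\frac\varepsilon4B^*+\sum_{l\leq k}[-A_l,A_l],
\]
and $\tau_k$ is the Minkowski functional of $Z_{k-1}$ at $A_k$. Suppose $A_k\neq0$ and measure lengths along $A_k$ in multiples of $A_k$. Every chord of $Z_{k-1}$ in this direction has length at most $2/\tau_k$, and passing to $Z_k$ lengthens it by $2$. By Fubini's theorem, $\operatorname{vol}Z_k\geq(1+\tau_k)\operatorname{vol}Z_{k-1}$, which also holds if $A_k=0$. As $\frac\varepsilon4B^*\subseteq Z_0$ and $Z_K\subseteq(\frac\varepsilon4+3(K+1))B^*$, we obtain
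\[
\prod_{k=1}^K(1+\tau_k)\leq\left(1+\frac{12(K+1)}\varepsilon\right)^{d+1}.
\]
Together with \eqref{eq:prod}, this is the claim.
\end{proof}

\subsection{A rate of asymptotic regularity}

The number of fluctuations has no uniform bound, as slow rotations show. But the iterates can hardly move along directions spanned by very good approximate zeros, and new directions can appear only $d$ times. This produces a period to which Lemma \ref{lem:key} applies.

\begin{theorem}\label{thm:rate}
For $0<\varepsilon\leq1$, put $Q=(528/\varepsilon)^{(d+2)(3d+4)}$ and
\[
\eta_0=\frac\varepsilon{44},\qquad L_j=\left\lceil\frac Q{\lambda\sigma(\eta_j)}\right\rceil,\qquad\eta_{j+1}=\frac\lambda{2L_j}.
\]
Then every sequence defined by \eqref{eq:kkt} and \eqref{eq:normal} satisfies
\[
\forall N\geq L_d\ \forall r\in[\lambda,1]\left(\phi(J_rx_N,x_N)<\varepsilon\right).
\]
\end{theorem}
\begin{proof}
Suppose that this fails for some $N$ and $r$. Replacing $(\alpha_N,r_N)$ by $(0,r)$ changes neither $x_N$ nor the validity of \eqref{eq:normal}, so we may assume $e_N\geq\varepsilon$. Put $\theta=\eta_0$, and note that $(\eta_j)$ is nonincreasing and $(L_j)$ is nondecreasing. Call an index $n$ \emph{$j$-good} if $\phi(y_n,x_n)\leq\sigma(\eta_j)$. For such $n$,
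\[
\norm{x_n-y_n},\norm{Jx_n-Jy_n}\leq\eta_j\leq\theta\quad\text{and}\quad\norm{v_n}\leq\eta_j/\lambda.
\]
By \eqref{eq:sum}, the indices that are not $j$-good have weight at most $1/\sigma(\eta_j)$.

\medskip

\emph{Step 1: choice of a scale.} Start with $p_0=z$ and $j=d$. If some $j$-good $n$ is such that $y_n$ has distance greater than $\theta$ from the affine hull of the points chosen so far, choose this $y_n$ as the next point and decrease $j$ by one. Otherwise stop. Each new point raises the dimension of the hull, so we stop at some $j\geq0$. Let $p_0,\dots,p_s$, where $s=d-j$, be the chosen points, and let $z+V$ be their affine hull. Then
\begin{equation}\label{eq:near}
\operatorname{dist}(y_n,z+V)\leq\theta\quad\text{for all $j$-good }n.
\end{equation}
Each $p_i$ with $i\geq1$ equals $y_m$ for a $(j+1)$-good $m$. So \eqref{eq:mono} gives
\begin{equation}\label{eq:almost}
g_n(p_i)\leq2\eta_{j+1}/\lambda=1/L_j\quad\text{for all $n$ and all }0\leq i\leq s.
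\end{equation}

\emph{Step 2: bounded variation along $V$.} Let $I=[N-L_j;N-1]$. By \eqref{eq:almost} and \eqref{eq:tele},
\[
\sum_{n\in I}\lambda_ng_n(p_i)^+\leq1\quad\text{and}\quad\sum_{n\in I}\lambda_ng_n(p_i)\geq-2,
\]
so that $\sum_{n\in I}\lambda_n|g_n(p_i)|\leq4$. As $\langle p_i-p_0,Jx_n-Jx_{n+1}\rangle=\lambda_n(g_n(p_i)-g_n(p_0))$, we get
\[
\sum_{n\in I}|\langle p_i-p_0,Jx_n-Jx_{n+1}\rangle|\leq8.
\]
If $w=\sum_{i=1}^sc_i(p_i-p_0)$, then $|c_s|\leq\norm w/\theta$ by the choice of $p_s$, and so $\norm{w-c_s(p_s-p_0)}\leq(1+2/\theta)\norm w$. Iterating gives
\[
\sum_i|c_i|\leq\tfrac12(1+2/\theta)^s\norm w\leq\tfrac12(3/\theta)^d\norm w.
\]
Writing $|u|_V$ for the norm of the restriction of $u\in X^*$ to $V$, we conclude that
\begin{equation}\label{eq:var}
\sum_{n\in I}|Jx_n-Jx_{n+1}|_V\leq4d(3/\theta)^d\leq(12/\theta)^d.
\end{equation}

\emph{Step 3: few fluctuations.} Put $D=12/\theta=528/\varepsilon$ and $\Lambda=D^{d+1}$. By \eqref{eq:var}, the $j$-good indices in $I$ can be split into at most $1+D^d/\theta\leq\Lambda$ consecutive groups such that $|Jx_n-Jx_{n'}|_V\leq\theta$ whenever $n,n'$ lie in the same group. For such $n,n'$, \eqref{eq:near} allows us to write $y_n-x_{n'}=w+w'$ with $w\in V$, $\norm{w'}\leq3\theta$ and $\norm w\leq3$. Hence
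\begin{align*}
\phi(y_n,x_{n'})&\leq\langle y_n-x_{n'},Jy_n-Jx_n\rangle+\langle w+w',Jx_n-Jx_{n'}\rangle\\
&\leq2\theta+3\theta+6\theta=\varepsilon/4.
\end{align*}

Let $a_0>\dots>a_K$ list $N$, $N-L_j$ and the first and last index of every group. Then $K\leq2\Lambda+1$. A $j$-good index that is not the last of its group is not exceptional in the sense of Lemma \ref{lem:key}. Thus $b\leq\Lambda+1/\sigma(\eta_j)$, and the lemma yields
\[
\lambda L_j\leq\frac{36\Lambda}{\varepsilon\sigma(\eta_j)}\left(\frac{49\Lambda}\varepsilon\right)^{3(d+1)}<\frac{D^{(d+2)(3d+4)}}{\sigma(\eta_j)}=\frac Q{\sigma(\eta_j)}.
\]
This contradicts the definition of $L_j$.
\end{proof}

\begin{corollary}\label{cor:poly}
If $X$ is of power type $q$ with constant $c$, then for all $n\geq1$ and $r\in[\lambda,1]$:
\[
\norm{x_n-J_rx_n}\leq\left(\frac{528}{\lambda c^2}\right)^{1/q}n^{-\gamma},\quad\text{where}\quad\gamma=\frac1{3(d+2)^2q^{d+2}}.
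\]
\end{corollary}
\begin{proof}
With $R=4Q/(\lambda^2c)$, we have $1/\eta_{j+1}\leq R/\eta_j^q$. As $q\geq2$, this gives $R/\eta_{j+1}\leq(R/\eta_j)^q$. Therefore
\[
L_d\leq\frac1{\eta_{d+1}}\leq\left(\frac R{\eta_0}\right)^{q^{d+1}}\leq\left(\frac{528}{\lambda c\varepsilon}\right)^{3(d+2)^2q^{d+1}}.
\]
For $\varepsilon=528(\lambda c)^{-1}n^{-q\gamma}$, the right-hand side equals $n$. So $\phi(J_rx_n,x_n)\leq\varepsilon$, by Theorem \ref{thm:rate} if $\varepsilon\leq1$ and by \eqref{eq:sum} with $(\alpha_n,r_n)=(0,r)$ otherwise. It remains to use $c\norm{x_n-J_rx_n}^q\leq\phi(J_rx_n,x_n)$.
\end{proof}

In particular, the bound covers all the step sizes $r_i$ at once. It therefore gives a full rate for membership in the sets $AF_k$ that \cite{Pis2023} uses for this algorithm.

\begin{remark}
The upper bound on the step sizes cannot be omitted. Suppose that $\bar x=J^{-1}(\frac12Jx_0+\frac12Jz)$ does not lie on the segment $C=[x_0,z]$. Let $T=N_C+\delta\,\partial\norm{\cdot-z}$, $\alpha_n=1/2$ and $r_n=1$ for $n\neq N$. Then $y_n$ minimizes $r_n\delta\norm{\cdot-z}+\phi(\cdot,x_n)$ over $C$. By induction, $x_N\to x_0$ as $\delta\to0$. For fixed $\delta$, we have $y_N\to z$ as $r_N\to\infty$. So for every $N$, the point $x_{N+1}$ can be made arbitrarily close to $\bar x$, whereas $J_1x_{N+1}\in C$.
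\end{remark}

\section{The dependence on the dimension}

We now show that the exponent has to decay exponentially in $d$. In our example, a very slow rotation survives for a long time. It then drives a faster rotation in another plane, which drives a still faster one, and so on. We prescribe the orbit first and then construct the norm.

\subsection{A cascade of resonances}

We regard $\CC^m$ as a real Euclidean space with norm $|\cdot|$.

\begin{lemma}\label{lem:cascade}
Let $m,\ell\geq2$ be integers and $0<\beta<1/\ell$. There are $\varsigma\in(0,1)$ and $C>0$ with the following property. For all sufficiently small $\omega>0$, there are a smooth $h:\CC^m\to\RR$ with compact support in $U=\{\varsigma<|u|<1\}$, a skew linear map $S$ on $\CC^m$ and points $u^0,\dots,u^N\in U$ such that
\begin{enumerate}
\item $\norm h_{C^\ell}\leq C\omega^{1-\beta\ell}$,
\item $u^{n-1}=u^n+S(u^n+\nabla h(u^n))$ for $1\leq n\leq N$,
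\item $N\geq\omega^{-2(1+\beta)^{m-1}}/C$ and $|u^N-u^{N-1}|\geq\omega/C$.
\end{enumerate}
\end{lemma}
\begin{proof}
We say that a function is $O(a)$ on a set if it and its derivatives up to order $\ell$ are bounded there by $a$ times a constant independent of $\omega$.

\medskip

\emph{Step 1: amplitudes and frequencies.} Fix a smooth $\varrho:\RR\to\RR$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, satisfies $\varrho'<0$ on $(1/4,3/2)$ and is constant on $[3/2,\infty)$. For a small $\kappa>0$, put
\[
\rho_j(s)=\kappa^j\varrho(s-j)\quad(1\leq j\leq m),\qquad E=\sum_j\rho_j^2,\qquad I=[4/3,m+4/3].
\]
On $I$, a term $\rho_j^2$ can increase only if $j\geq2$ and $s\in[j,j+1/4]$. For small $\kappa$, its derivative there is outweighed by that of $\rho_{j-1}^2$. At all other points of $I$, some term has a negative derivative. So we can fix $\kappa$ and $\varsigma$ such that $E'<0$ and $\varsigma^2<E<1$ on $I$.

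Put $\vartheta_m=\omega$ and, for $j=m,\dots,2$,
\[
M_j=\lceil\vartheta_j^{-\beta}\rceil,\qquad\vartheta_{j-1}=\vartheta_j/M_j.
\]
With $M_1=1$, we have
\begin{equation}\label{eq:freq}
\vartheta_1\leq\omega^{(1+\beta)^{m-1}},\qquad\vartheta_j^2\leq2\vartheta_{j-1}\quad(j\geq2),\qquad\vartheta_jM_j^\ell\leq2^\ell\omega^{1-\beta\ell}.
\end{equation}
Let $Su=(i\vartheta_ju_j)_j$ and $u(s,t)=(\rho_j(s)e^{i\vartheta_jt})_j$. Note that $|u(s,t)|^2=E(s)$.

\medskip

\emph{Step 2: the step length.} For $s\in I$, we determine a small $\delta=\delta(s)>0$ by
\begin{equation}\label{eq:balance}
\sum_j\rho_j(s)\big(\rho_j(s)-\rho_j(s-\delta)\cos\vartheta_j\big)=0.
\end{equation}
This equation reads $P(s,\delta)=R(s)$, where
\[
P(s,\delta)=\sum_j\rho_j(s)\big(\rho_j(s-\delta)-\rho_j(s)\big)\cos\vartheta_j,\qquad R=\sum_j(1-\cos\vartheta_j)\rho_j^2>0.
\]
We have $P(s,0)=0$, and $\partial_\delta P(s,0)\to-E'(s)/2>0$ uniformly as $\omega\to0$. All derivatives of $P$ are bounded independently of $\omega$. By the implicit function theorem, $\delta(s)=R(s)\Theta(s,R(s))$ for a smooth positive function $\Theta=O(1)$. As $\rho_l(s)=0$ for $s\leq l$, it follows that
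\begin{equation}\label{eq:delta}
\delta=O(\omega^2)\text{ on }I\quad\text{and}\quad\delta=O(\vartheta_j^2)\text{ for }s\leq j+1.
\end{equation}
In particular, $\delta\leq1/6$ for small $\omega$.

\medskip

\emph{Step 3: the required gradient.} Put $\tilde\rho_j(s)=\rho_j(s-\delta(s))$ and
\[
\xi_j=\tilde\rho_j\frac{\sin\vartheta_j}{\vartheta_j}-\rho_j,\qquad\zeta_j=\frac{\rho_j-\tilde\rho_j\cos\vartheta_j}{\vartheta_j}.
\]
Then $\rho_j+i\vartheta_j(\rho_j+\xi_j+i\zeta_j)=\tilde\rho_je^{i\vartheta_j}$. So if we achieve
\begin{equation}\label{eq:grad}
\nabla h(u(s,t))=\big((\xi_j(s)+i\zeta_j(s))e^{i\vartheta_jt}\big)_j\quad\text{for }s\in[3/2,m+1],\ t\in\RR,
\end{equation}
then for these $s,t$ and $u=u(s,t)$ we get
\begin{equation}\label{eq:back}
u+S(u+\nabla h(u))=u(s-\delta(s),t+1).
\end{equation}

The difference $\tilde\rho_j-\rho_j$ vanishes for $s\leq j$ and for $s\geq j+7/4$. By \eqref{eq:delta}, it is $O(\vartheta_j^2)$ for $s\leq j+1$. By \eqref{eq:delta} and \eqref{eq:freq}, it is $O(\vartheta_j)$ on all of $I$. Consequently,
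\[
\xi_j=O(\vartheta_j)\text{ on }I,\qquad\zeta_j=O(\vartheta_j)\text{ for }s\leq j+1\text{ and for }s\geq j+7/4.
\]
Equation \eqref{eq:balance} says that $\sum_j\vartheta_j\rho_j\zeta_j=0$. Hence the two formulas
\[
\nu_j=\zeta_j\quad(s\leq j+1),\qquad\nu_j=-\frac1{\vartheta_j\rho_j}\sum_{l<j}\vartheta_l\rho_l\zeta_l\quad(s\geq j+3/4)
\]
agree where both apply. They define a smooth function $\nu_j$ on $I$ with
\begin{equation}\label{eq:nu}
\vartheta_j\rho_j\nu_j=\sum_{l\geq j}\vartheta_l\rho_l\zeta_l.
\end{equation}
In the second formula, $\rho_j$ is bounded below and $s\geq l+7/4$ for all $l<j$. Thus $\nu_j=O(\vartheta_j)$ on $I$. Note also that $\nu_1=0$, and that $\xi_j=\zeta_j=\nu_j=0$ for $s\leq j$.

\medskip

\emph{Step 4: the function $h$.} Fix a smooth $\psi$ that vanishes near $0$ and equals $1$ on $[\frac12\kappa^m\varrho(3/2),\infty)$. Define smooth functions on $\CC^m$ by
\[
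w_1=\psi(|u_1|)|u_1|,\qquad w_j=\psi(|u_{j-1}|)\,u_j\left(\frac{\bar u_{j-1}}{|u_{j-1}|}\right)^{M_j}\quad(j\geq2).
\]
Then $w_j=O(M_j^\ell)$ on the unit ball. Let $h_0$ be the primitive of $\sum_j\xi_j\rho_j'$ with $h_0(4/3)=0$. For $|u|^2\in E(I)$ and $s=E^{-1}(|u|^2)$, put
\[
\tilde h(u)=h_0(s)+\sum_j\Big(\xi_j(s)\big(\operatorname{Re}w_j-\rho_j(s)\big)+\nu_j(s)\operatorname{Im}w_j\Big).
\]
Let $h$ be the product of $\tilde h$ with a fixed smooth function of $|u|^2$ that is supported in the interior of $E(I)$ and equals $1$ near $E([3/2,m+1])$. Step 3 and \eqref{eq:freq} give (1).

We verify \eqref{eq:grad}. As $M_j\vartheta_{j-1}=\vartheta_j$, we have $w_j=\rho_j(s)$ for all $j$ at the point $u(s,t)$. By the choice of $h_0$, the terms arising from differentiating $s$ cancel there, and so
\[
dh=\sum_{j<s}\big(\xi_j\operatorname{Re}dw_j+\nu_j\operatorname{Im}dw_j\big).
\]
For $j<s$, the factor $\psi$ in $w_j$ equals $1$ near this point. Writing $du_j=e^{i\vartheta_jt}(da_j+i\,db_j)$, we get
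\[
dw_1=da_1,\qquad dw_j=da_j+i\,db_j-iM_j\frac{\rho_j}{\rho_{j-1}}\,db_{j-1}\quad(2\leq j<s).
\]
So for $j<s$, the coefficient of $da_j$ in $dh$ is $\xi_j$. That of $db_j$ is
\[
\nu_j-\frac{\vartheta_{j+1}\rho_{j+1}\nu_{j+1}}{\vartheta_j\rho_j}=\zeta_j
\]
by \eqref{eq:nu}, where the fraction is omitted for $j=m$. For $j\geq s$, both coefficients vanish, as do $\xi_j$ and $\zeta_j$. This proves \eqref{eq:grad}.

\medskip

\emph{Step 5: the orbit.} Put $s_0=m+1$ and $s_{n+1}=s_n-\delta(s_n)$, and let $N$ be least with $s_N<3/2$. It exists since $\delta$ is positive and continuous, and $s_N\in I$. By \eqref{eq:back}, the points $u^n=u(s_{N-n},N-n)$ satisfy (2). The first $s_n\leq2$ is at least $11/6$, and all later steps are $O(\vartheta_1^2)$ by \eqref{eq:delta}. With \eqref{eq:freq}, this gives the bound on $N$ in (3). Finally, comparing the last coordinates shows that $|u^N-u^{N-1}|\geq\rho_m(m+1)\sin\omega$.
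\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
Let $d\geq5$, $m=\lfloor(d-1)/2\rfloor$, $\ell\geq2$, $0<\beta<1/\ell$ and $\eta>0$. There is a norm on $\RR^d$ with the following properties.
\begin{enumerate}
\item Away from the origin, $\frac12\norm\cdot^2$ is of class $C^\ell$ and its Hessian is within $\eta$ of the identity.
\item For every $\gamma>\frac12(1+\beta)^{1-m}$,
\[
\sup n^\gamma\norm{x_n-J_1x_n}=\infty,
\]
where the supremum is over all $n\geq1$, all skew linear operators $T$ and all sequences $x_{n+1}=J_1x_n$ with $\norm{x_0}\leq1/3$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $k\geq k_0$, let $h_k,S_k,N_k$ and $u^n_k$ be given by Lemma \ref{lem:cascade} for $\omega_k=2^{-k^2}$. Put
\[
h(u)=\sum_{k\geq k_0}\varsigma^{2k}h_k(\varsigma^{-k}u).
\]
The $k$-th term is supported in $\varsigma^kU$, and these shells are pairwise disjoint. Its $C^\ell$-norm is at most $C\varsigma^{(2-\ell)k}\omega_k^{1-\beta\ell}$, which is summable. So $h$ is a compactly supported $C^\ell$-function whose $C^\ell$-norm tends to $0$ as $k_0\to\infty$. If $d$ is even, we add one real coordinate to $\CC^m$ and multiply $h$ by a fixed bump function of that coordinate which equals $1$ near $0$. The points $u^n_k$ and the maps $S_k$ are extended by zero. In both cases, $h$ is now defined on $\RR^{d-1}$.

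For $(t,u)\in\RR\times\RR^{d-1}$, put
\[
f^*(t,u)=\tfrac12(t^2+|u|^2)+t^2h(u/t),
\]
where the last term is $0$ for $t=0$. This function is even, $2$-homogeneous and of class $C^\ell$ away from the origin. Its Hessian there tends to the identity uniformly as $k_0\to\infty$. For large $k_0$, it is therefore half the square of a norm, which we take as the dual norm. Then $J^{-1}=\nabla f^*$, and (1) follows from the inverse function theorem.

Let $T(t,u)=(0,S_ku)$. This operator is skew, hence maximally monotone, and vanishes at $0$. Put $x_n=\nabla f^*(1,\varsigma^ku^n_k)$ for $0\leq n\leq N_k$. The $\RR^{d-1}$-component of $x_n$ is $\varsigma^k(u_k^n+\nabla h_k(u^n_k))$. So Lemma \ref{lem:cascade}(2) says that $Jx_{n-1}=Jx_n+Tx_n$, i.e.\ $x_n=J_1x_{n-1}$. As $J_1$ is homogeneous, we can multiply the orbit by a constant independent of $k$ to achieve $\norm{x_0}\leq1/3$. Since $J$ is Lipschitz, Lemma \ref{lem:cascade}(3) gives, for $n=N_k-1$ and some $c'>0$ independent of $k$,
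\[
n^\gamma\norm{x_n-J_1x_n}\geq c'\varsigma^k\omega_k^{1-2\gamma(1+\beta)^{m-1}}.
\]
The exponent of $\omega_k=2^{-k^2}$ is negative, so the right-hand side tends to infinity.
\end{proof}

To combine the two bounds, let $\gamma(X)$ be the supremum of all $\gamma$ for which $n^\gamma\norm{x_n-J_1x_n}$ is bounded uniformly over all maximally monotone $T$ and all sequences $x_{n+1}=J_1x_n$ satisfying \eqref{eq:normal}. Let $\gamma_d$ be the infimum of $\gamma(X)$ over all $d$-dimensional spaces of power type $2$.

\begin{corollary}
For $d\geq5$,
\[
\frac{2^{-d}}{12(d+2)^2}\leq\gamma_d\leq\frac12\left(\frac23\right)^{\lfloor(d-3)/2\rfloor}.
\]
In particular, $\gamma_d=2^{-\Theta(d)}$ and $\gamma_5\leq1/3$.
\end{corollary}
\begin{proof}
The first inequality is Corollary \ref{cor:poly} with $q=2$. For small $\eta$, the Hessians of $\frac12\norm\cdot^2$ and of its conjugate in Theorem \ref{thm:lower} lie between $1/2$ and $2$. The space is then of power type $2$ with constant $1/8$. Now take $\ell=2$ and let $\beta\to1/2$.
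\end{proof}

\begin{remark}
We have not determined the base of the exponential: our bounds place the limit points of $\gamma_d^{-1/d}$ in $[\sqrt{3/2},2]$. Also, the norms in Theorem \ref{thm:lower} are specially constructed. For $\ell_p^d$ with $p\neq2$, Corollary \ref{cor:poly} gives a polynomial rate, but we do not know the optimal exponent.
\end{remark}

\end{document}
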